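\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator*{\avg}{avg}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Feat}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\imp}{\mathit{imp}}
\newcommand{\FPP}{\ensuremath{\mathrm{FP}^{\#\mathrm{P}}}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Hardness of backward explanations via a spare value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward-HXP (B-HXP) explains the history of a Reinforcement Learning agent by a list of important actions and intermediate predicates. Sauli\`eres, Cooper and Dupin de Saint-Cyr, who introduced the method, state as their main complexity result that its computation is in \FPP{} and is \#P-hard. We give a simpler proof. Adding one spare value to each variable of a propositional formula makes every non-empty set of features sufficient, so any explanation reveals whether the number of models exceeds a given bound. Perfect matchings, and with them Valiant's theorem on the permanent, are no longer needed. The reduction also applies directly to finding a B-HXP, whereas the original one concerns recognising an explanation of a classifier.
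\end{abstract}

\section{Introduction}

Decisions made by learned models are often difficult to understand, and eXplainable AI seeks to account for them in terms that a user can check. In Reinforcement Learning (RL), the object to be explained is often a history: the states that an agent visited and the actions that it took.

History eXplanation via Predicates (HXP)~\cite{hxp} scores each action by its contribution to making a chosen predicate true. Scoring is expensive at long horizons. Backward-HXP (B-HXP), due to Sauli\`eres, Cooper and Dupin de Saint-Cyr~\cite{bhxp}, therefore moves a short window from the end of the history towards its start, replacing the predicate at each move by a locally-minimal probabilistic explanation. Their Proposition~2 states that this computation is in \FPP{} and is \#P-hard.

Their lower bound encodes the perfect matchings of a bipartite graph in a classifier, and asks whether the empty set of features is an explanation. It thus rests on the hardness of the permanent~\cite{permanent}. It also leaves two steps to the reader: realising the classifier in an RL problem, and passing from recognising a given explanation to finding an arbitrary one. The second step is not automatic, as Section~\ref{sec:examples} shows.

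We keep the idea of testing the empty set at various thresholds, but apply it to a simpler instance. Given a formula $\varphi$, let each variable range over $\{0,1,*\}$, and ask why $(*,\ldots,*)$ is not a model of $\varphi$. Any single $*$ is a sufficient reason. Only the status of the empty set is in doubt, and it depends only on the number of models of $\varphi$. This observation gives the lower bound for both search and recognition. For the upper bound we use the greedy argument of~\cite{bhxp}, with a corrected stopping rule.

Section~\ref{sec:hxp} recalls HXP. Section~\ref{sec:bhxp} defines B-HXP and contains the proof. Section~\ref{sec:examples} gives three small examples, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{History eXplanation via Predicates (HXP)}\label{sec:hxp}

The definitions in this section and the next are those of~\cite{bhxp}, in lighter notation. States are described by features $\Feat=\{f_1,\ldots,f_n\}$ with finite domains $D_1,\ldots,D_n$, and form a set $\St\subseteq D_1\times\cdots\times D_n$. An action $a\in A(s)$ leads from $s$ to $s'$ with probability $p(s'|s,a)$. The agent follows a deterministic policy $\pi$. Rewards play no part in what follows. A \emph{predicate} is a propositional formula over literals $(f_i=v)$ with $v\in D_i$. A \emph{history} is a run $H=(s_0,a_0,\ldots,a_{k-1},s_k)$ of the agent, and it is explained with respect to a predicate $d$ that holds in $s_k$. We write $[E]$ for $1$ if $E$ is true and $0$ otherwise.

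\begin{definition}[utility]\label{def:utility}
The utility $u^j_d(x)$ is the probability that $d$ holds after following $\pi$ for $j$ steps from the state $x$:
\[
u^0_d(x)=[x\models d],\qquad u^{j+1}_d(x)=\sum_{x'}p(x'|x,\pi(x))\,u^j_d(x').
\]
\end{definition}

\begin{definition}[importance]
With $q(s,a)=\sum_{s'}p(s'|s,a)\,u^l_d(s')$, the importance of the action $a$ in the state $s$ at horizon $l$ is
\[
\imp^l_d(s,a)=q(s,a)-\avg_{a'\in A(s)\setminus\{a\}}q(s,a').
\]
\end{definition}

As in~\cite{bhxp}, the horizon $l\ge1$ is a constant and the branching is polynomial. More precisely, in time polynomial in the size of the instance one can test whether $x\in\St$, compute $\pi(x)$, list $A(x)$, and list the successors of $(x,a)$ with their rational probabilities. These operations may, for example, be given by Boolean circuits. We write $b$ for the largest number of successors.

\section{Backward HXP (B-HXP)}\label{sec:bhxp}

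Having selected an important action, taken in a state $s$, B-HXP looks for a partial description of $s$ that makes a state likely to be at least as useful as $s$. This is expressed by Probabilistic Abductive eXplanations (PAXp)~\cite{paxp} of the following classifier.

\begin{definition}[B-HXP classifier]
For a state $s$ and a predicate $d$, the classifier $\kappa_{s,d}$ is true on $x\in\St$ if and only if $u^l_d(x)\ge u^l_d(s)$.
\end{definition}

\begin{definition}[PAXp]\label{def:paxp}
Fix $s$, $d$ and a rational threshold $\delta\in[0,1]$. For $\X\subseteq\Feat$, write $x_\X$ for the restriction of $x$ to $\X$, and let
\[
\Prop(\X)=\frac{|\{x\in\St: x_\X=s_\X\text{ and }\kappa_{s,d}(x)\}|}{|\{x\in\St: x_\X=s_\X\}|}.
\]
The set $\X$ is a \emph{weak PAXp} if $\Prop(\X)\ge\delta$. It is a \emph{locally-minimal PAXp} (LmPAXp) if, in addition, no set $\X\setminus\{f\}$ with $f\in\X$ is a weak PAXp.
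\end{definition}

A \emph{B-HXP} is any output of Algorithm~\ref{alg:bhxp}, however its choices are made. This is the version with one LmPAXp per step, to which Proposition~2 of~\cite{bhxp} refers. The window excludes the action selected last, as it does in the tables of that paper.

\begin{algorithm}[ht]
\caption{B-HXP, after~\cite{bhxp}}\label{alg:bhxp}
\textbf{Input:} $\St$, $A$, $p$, $\pi$, a history $H$ of length $k$, a predicate $d$, a threshold $\delta$
\begin{algorithmic}
\State $j\gets k$; \ $u\gets1$
\While{$j>l$ and $u\neq0$}
  \State choose $i\in\{j-l,\ldots,j-1\}$ maximising $\imp^l_d(s_i,a_i)$
  \State $u\gets u^l_d(s_i)$
  \State choose an LmPAXp $\X$ for $s_i$, $d$ and $\delta$
  \State $d\gets$ the conjunction fixing each feature of $\X$ to its value in $s_i$
  \State output $(a_i,d)$; \ $j\gets i$
\EndWhile
\end{algorithmic}
\end{algorithm}

As in~\cite{bhxp}, hardness refers to polynomial-time Turing reductions. Our only external ingredient is the counting form of the Cook--Levin theorem: \emph{computing the number $\#\varphi$ of models of a propositional formula $\varphi$ is \#P-hard}~\cite{enumeration}. We begin with the upper bound.

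\begin{lemma}\label{lem:upper}
An LmPAXp, and a whole B-HXP, can be found in polynomial time with a \#P-oracle.
\end{lemma}

\begin{proof}
Definition~\ref{def:utility} unfolds $u^l_d(x)$ into a sum of at most $b^l$ products of $l$ transition probabilities. So utilities, importance scores and $\kappa_{s,d}$ can be evaluated exactly in polynomial time. The numerator and denominator of $\Prop(\X)$ are therefore \#P functions, and two queries decide whether $\X$ is a weak PAXp.

Start from $\X=\Feat$, for which $\Prop(\X)=1$. While some feature can be deleted so as to leave a weak PAXp, delete one. This stops after at most $n^2$ tests, and the result is an LmPAXp by definition. Algorithm~\ref{alg:bhxp} makes at most $k$ iterations. Each takes polynomial time, since every new predicate has at most $n$ literals.
\end{proof}

For the lower bound, take a formula $\varphi(y_1,\ldots,y_n)$ with $n\ge1$ and an integer $0\le t\le2^n$. The instance $I(\varphi,t)$ has
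\[
\St=\{0,1,*\}^n,\qquad
d=\neg\varphi(f_1{=}1,\ldots,f_n{=}1)\vee\bigvee_{i=1}^n(f_i{=}*),\qquad
\delta=1-\frac{t}{3^n}.
\]
Thus $d$ fails exactly on the Boolean vectors that are models of $\varphi$. There are two actions, both of which leave every state unchanged, and $\pi$ always takes the first. The history consists of $l+1$ steps in the state $s=(*,\ldots,*)$. This instance can be written down in polynomial time.

\begin{lemma}\label{lem:lower}
In $I(\varphi,t)$, let $\X$ be any LmPAXp for $s$, $d$ and $\delta$. Then $\X=\emptyset$ if and only if $\#\varphi\le t$.
\end{lemma}

\begin{proof}
States never change, so $u^l_d(x)=[x\models d]$. Since $s\models d$, the classifier $\kappa_{s,d}$ is $d$ itself. A state that agrees with $s$ on some feature contains a $*$, and so satisfies $d$. Hence every non-empty set is a weak PAXp, while $\Prop(\emptyset)=1-\#\varphi/3^n$.

If $\#\varphi>t$, then $\emptyset$ is not a weak PAXp. If $\#\varphi\le t$, then every set is a weak PAXp, so only $\emptyset$ is locally minimal.
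\end{proof}

The main result follows.

\begin{proposition}\label{prop:main}
Finding a B-HXP belongs to \FPP{} and is \#P-hard, for every constant $l\ge1$.
\end{proposition}

\begin{proof}
Membership is Lemma~\ref{lem:upper}. On $I(\varphi,t)$, Algorithm~\ref{alg:bhxp} enters its loop because $k>l$, and it selects $s$, the only state of the history. By Lemma~\ref{lem:lower}, the first predicate of any B-HXP is the empty conjunction if and only if $\#\varphi\le t$. Binary search on $t$ therefore finds $\#\varphi$ from at most $n+1$ B-HXPs.
\end{proof}

This completes the proof. The same instances show that recognising an LmPAXp is \#P-hard, because $\emptyset$ is one exactly when $\#\varphi\le t$. With Lemma~\ref{lem:upper}, this recovers both parts of Lemma~3 of~\cite{bhxp}. They also cover the variant whose new predicate is the disjunction of all subset-minimal weak PAXp's: that predicate is \emph{true} if $\#\varphi\le t$, and $\bigvee_i(f_i{=}*)$ otherwise.

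Both our reduction and that of~\cite{bhxp} vary the threshold, whereas a user would fix a value such as $0.8$. A small change, not needed for Proposition~\ref{prop:main}, covers this case too.

\begin{proposition}\label{prop:fixed}
Finding a B-HXP remains \#P-hard for every fixed rational $\delta\in(0,1)$.
\end{proposition}

\begin{proof}
Write $\delta=\alpha/\beta$ with integers $2\le\alpha<\beta$. Add to $I(\varphi,t)$ a feature $f_0$ with domain $\{1,\ldots,\beta\}$ and value $1$ in $s$. For $y\in\{0,1\}^n$, read also as a binary integer, put $g(y)=[y<t]-[y\models\varphi]$. If $y$ contains a $*$, put $g(y)=0$. Let $d$ now hold in the state $(w,y)$ when $w\le\alpha+g(y)$. This is a fixed Boolean combination of $\varphi$, the comparison $y<t$, the test for a $*$ and literals on $f_0$, so a formula for it can be built in polynomial time.

We always have $1\le\alpha+g(y)\le\beta$. Hence $s\models d$, the classifier is again $d$, and every set containing $f_0$ has proportion $1$. Every other non-empty set forces $g=0$, and has proportion exactly $\delta$. Finally,
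\[
\Prop(\emptyset)=\frac{1}{\beta\,3^n}\sum_y\bigl(\alpha+g(y)\bigr)=\delta+\frac{t-\#\varphi}{\beta\,3^n}.
\]
So all non-empty sets are weak PAXp's, and $\emptyset$ is one exactly when $\#\varphi\le t$. As before, any LmPAXp is empty exactly in that case, and binary search finds $\#\varphi$.
\end{proof}

\section{Examples}\label{sec:examples}

The first example illustrates the reduction. The other two explain where it was necessary to depart from~\cite{bhxp}. None is used in the proofs.

\paragraph{A formula with three models.}
For $\varphi=y_1\vee y_2$, the predicate $d$ holds in six of the nine states. With $t=3$ we have $\delta=6/9$, and the only LmPAXp is $\emptyset$. With $t=2$ we have $\delta=7/9$, and the LmPAXp's are $\{f_1\}$ and $\{f_2\}$. Whichever is returned, the two answers give $\#\varphi=3$.

\paragraph{Finding versus recognising.}
In the matching reduction, the classifier accepts the tuples whose entries are all distinct. Take the domains $\{1,3,4\}$, $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. Three of the $24$ tuples are accepted: $(1,2,3,4)$, $(3,1,2,4)$ and $(4,1,2,3)$. For $s=(1,2,3,4)$,
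\[
\Prop(\emptyset)=\tfrac18,\qquad
\Prop(\{f_2\})=\Prop(\{f_3\})=\tfrac1{12},\qquad
\Prop(\{f_2,f_3\})=\tfrac16.
\]
Thus $\{f_2,f_3\}$ is an LmPAXp both for $\delta=1/8$, where $\emptyset$ is a weak PAXp, and for $\delta=1/6$, where it is not. A search algorithm may give the same answer on both sides of the threshold that the reduction must locate. The spare value rules this out.

\paragraph{One pass of deletions.}
The upper-bound proof in~\cite{bhxp} tests each feature once. Take two Boolean features, the classifier $f_1\vee f_2$, the state $s=(1,0)$ and $\delta=3/4$. A single pass keeps $f_1$, since $\Prop(\{f_2\})=1/2$, and then deletes $f_2$. The result $\{f_1\}$ is not locally minimal, since $\Prop(\emptyset)=3/4$. This is why Lemma~\ref{lem:upper} continues until no deletion is possible. Proposition~\ref{prop:main} also holds if B-HXP is defined by a single pass: this needs no extra queries, and on $I(\varphi,t)$ it returns $\emptyset$ exactly when $\#\varphi\le t$, whatever the order of the features.

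\section{Related work}\label{sec:related}

The closest work is~\cite{bhxp}. The statement of Proposition~\ref{prop:main}, the use of greedy deletion with a counting oracle, and the idea of recovering a count by testing the empty set at several thresholds all come from that paper. LmPAXp's and their computation by deletion are due to Izza et al.~\cite{paxp}, and are studied further in~\cite{lmpaxp}.

W\"aldchen et al.~\cite{waldchen} introduced weak PAXp's as $\delta$-relevant sets, and proved that deciding whether one of bounded size exists is $\mathrm{NP}^{\mathrm{PP}}$-complete. They use auxiliary variables to move the threshold, as we do in Proposition~\ref{prop:fixed}. They also note that checking a given set is PP-hard, and Izza et al.~\cite{relevant} sketch a short reduction from majority satisfiability for this. Arenas et al.~\cite{arenas} exhibit a locally-minimal explanation that is not subset-minimal, the phenomenon behind our second example. They prove that finding a subset-minimal one is intractable for decision trees unless $\mathrm{P}=\mathrm{NP}$. These lower bounds concern checking a given set or achieving a stronger form of minimality, so they do not directly apply to finding an arbitrary LmPAXp.

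For $\delta=1$, sufficiency is preserved by adding features, so a minimal explanation is empty exactly when the classifier is constant. This is a standard route to hardness of search; see Cooper and Marques-Silva~\cite{cooper}. Also without probabilities, Sandrock et al.~\cite{gnn} design a reduction for graph neural networks in which every minimal explanation reveals the answer. Our contribution is the spare value, which restores monotonicity at every threshold and so lets this style of argument count models.

\section{Conclusion}\label{sec:conclusion}

The \#P-hardness of B-HXP follows directly from that of model counting, once every non-empty set of features is made sufficient. Three-valued features, an environment in which nothing moves and a single redefinition of the predicate are enough. The cost therefore lies in the redefinition itself, and shortening the window or reducing the branching cannot remove it.

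The reductions rely on exact comparisons of proportions that may be exponentially close. They give no lower bound for the sampling procedure used in the experiments of~\cite{bhxp}, which only estimates these proportions.

\begin{thebibliography}{99}

\bibitem{arenas}
M.~Arenas, P.~Barcel\'o, M.~Romero and B.~Subercaseaux.
On computing probabilistic explanations for decision trees.
In \emph{NeurIPS}, 2022. arXiv:2207.12213.

\bibitem{cooper}
M.~C. Cooper and J.~Marques-Silva.
On the tractability of explaining decisions of classifiers.
In \emph{CP}, LIPIcs 210, pages 21:1--21:18, 2021.

\bibitem{paxp}
Y.~Izza, X.~Huang, A.~Ignatiev, N.~Narodytska, M.~C. Cooper and J.~Marques-Silva.
On computing probabilistic abductive explanations.
\emph{International Journal of Approximate Reasoning}, 159, 2023. arXiv:2212.05990.

\bibitem{relevant}
Y.~Izza, A.~Ignatiev, N.~Narodytska, M.~C. Cooper and J.~Marques-Silva.
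Efficient explanations with relevant sets.
arXiv:2106.00546, 2021.

\bibitem{lmpaxp}
Y.~Izza, K.~S. Meel and J.~Marques-Silva.
Locally-minimal probabilistic explanations.
In \emph{ECAI}, 2024. arXiv:2312.11831.

\bibitem{gnn}
C.~Sandrock, T.~G\"artner and S.~Malhotra.
On the computational complexity of explaining graph neural networks.
arXiv:2612.18457, 2026.

\bibitem{hxp}
L.~Sauli\`eres, M.~C. Cooper and F.~Dupin de Saint-Cyr.
Predicate-based explanation of a reinforcement learning agent via action importance evaluation.
HAL hal-04170188, 2023.

\bibitem{bhxp}
L.~Sauli\`eres, M.~C. Cooper and F.~Dupin de Saint-Cyr.
Backward explanations via redefinition of predicates.
In \emph{ECAI}, 2024. arXiv:2408.02606.

\bibitem{permanent}
L.~G. Valiant.
The complexity of computing the permanent.
\emph{Theoretical Computer Science}, 8(2):189--201, 1979.

\bibitem{enumeration}
L.~G. Valiant.
The complexity of enumeration and reliability problems.
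\emph{SIAM Journal on Computing}, 8(3):410--421, 1979.

\bibitem{waldchen}
S.~W\"aldchen, J.~Macdonald, S.~Hauch and G.~Kutyniok.
The computational complexity of understanding binary classifier decisions.
\emph{Journal of Artificial Intelligence Research}, 70:351--387, 2021. Earlier version: arXiv:1905.09163.

\end{thebibliography}

\end{document}
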